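# The Price of a Direction: Minimax Rates of Nonconvex Training for Every Update Set

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer is shaped by the set $\mathcal U$ of updates it can make: a ball for SGD, a box for sign-based and Adam-like methods, and a spectral ball for Muon. Rana et al. (2026) proposed comparing such sets through a directional Rademacher complexity and proved one-sided guarantees. We identify the quantity that gives two-sided guarantees. Consider a nonconvex loss with curvature bound $Q$, noise covariance $\Sigma$, and initial gap $\Delta$. Up to logarithmic factors, the smallest value of $\sup_{u\in\mathcal U}|u^\top\nabla F|$ that any algorithm can guarantee from $N$ stochastic gradients is
$$
\sqrt{\frac{L\Delta}{N}}+\mathfrak E\Big(\frac{\Delta}{N}\Big)^{1/4},
\qquad
\mathfrak E=\sup_{t>0}\,t\,\big(\log\mathcal N(\mathcal U,t;Q\#\Sigma)\big)^{1/4}.
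$$
Here $L=\sup_{u\in\mathcal U}u^\top Qu$, and $\mathcal N$ is the covering number in the norm defined by the matrix geometric mean of curvature and noise. The result covers every symmetric convex update set. It assumes a polylogarithmic effective dimension and a minimum sample size, and it allows additional noise-free parameters. Directional Rademacher complexity can overstate the cost polynomially, but it gives the worst case over curvature for balls, boxes, and spectral balls.

## 1 Introduction

A complexity measure is most useful when it bounds the cost of a problem from both sides. For smooth nonconvex training, matching bounds are known in Euclidean geometry (Ghadimi and Lan, 2013; Arjevani et al., 2023) and in a few other specific geometries. In those lower bounds, the adversary chooses the noise to suit the construction.

Rana et al. (2026) ask for a measure that applies to any optimizer and reflects the noise actually present. Their analysis has three ingredients: an update set, a curvature matrix, and the gradient noise. Suppose the noise is Gaussian, so that their directional Rademacher complexity at batch size $B$ has the form $R/\sqrt B$. Apart from a confidence term, their one-step bound suggests a cost of $\Delta LR^2/\varepsilon^4$ samples to make all directional derivatives at most $\varepsilon$. They point out that one-sided bounds cannot establish a ranking.

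We determine the optimal cost in terms of the same three ingredients. It differs from the Rademacher prediction in two ways. Curvature and noise enter through a single matrix, their geometric mean. The entropy of the update set enters with exponent $1/4$, whereas Rademacher complexity corresponds to exponent $1/2$.

The paper makes four contributions.

1. We define the directional entropy $\mathfrak E$ and show that it determines the minimax rate up to logarithms, for every update set (Theorem 1).

2. We show that $\mathfrak E^4\lesssim LR^2$ and that the gap can be polynomial. For balls, boxes, and spectral balls, the inequality is tight up to logarithms for the worst curvature, whatever the covariance (Propositions 2 and 3).

3. We give an adaptive-batch rule that attains the rate (Theorem 4). For the three standard geometries, SGD with one fixed preconditioner also attains it (Theorem 5).

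4. We prove the lower bound against all randomized algorithms, using additive Gaussian noise with the prescribed covariance (Theorem 6).

### 1.1 Related Work

#### 1.1.1 Complexity Measures

The inequalities of Sudakov and Dudley relate Gaussian complexity to the square root of metric entropy (Vershynin, 2018). Yang and Barron (1999) use entropy to determine minimax estimation rates, and we use their passage from global to local packings. McCandlish et al. (2018) use $\operatorname{tr}(Q\Sigma)$ to predict useful batch sizes for SGD.

#### 1.1.2 Lower Bounds

Carmon et al. (2020) prove the noiseless Euclidean lower bound with a chain of hidden directions. Arjevani et al. (2023) slow that chain with noise that depends on the query point. Our construction is also a chain, but its noise is fixed in advance. It uses a clock coordinate, a device from lower bounds for local search (Zhang, 2006).

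#### 1.1.3 Optimizer Geometry

Bernstein et al. (2018), Jiang et al. (2025), and Tao et al. (2026a) study coordinatewise geometry, and the last two works include lower bounds. Zhang and Lin (2026) and Tao et al. (2026b) prove complexity bounds for Muon. We know of no earlier characterization for general update sets with given curvature and covariance. Theorem 5 is a nonconvex counterpart of results on the optimality of linear methods in estimation (Donoho et al., 1990) and convex optimization (Levy and Duchi, 2019).

#### 1.1.4 Adaptive Sampling

De et al. (2017), Bollapragada et al. (2018), and Rana et al. (2026) enlarge a batch until it passes an accuracy test. Our rule follows this idea, but it tests individual directions at many resolutions.

## 2 Setup and Notation

Let $\mathcal U\subset\mathbb R^p$ be a symmetric convex body, and let $Q,\Sigma$ be positive definite. Define
$$
\|g\|_*=\sup_{u\in\mathcal U}|u^\top g|,\qquad
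L=\sup_{u\in\mathcal U}u^\top Qu,\qquad
\tau=\operatorname{tr}(Q^{-1}\Sigma).
$$
A general update set can be replaced by its symmetric convex hull without changing these quantities.

Lower bounds for stationary points need room for many parameters, since faster rates are possible in dimension one (Chewi et al., 2023). We therefore allow any number $m\ge0$ of auxiliary parameters. On these coordinates we extend $Q$ by the identity and $\Sigma$ by zero, and we set
$$
\|(g,g')\|_*=\max\{\|g\|_*,\ \sqrt L\,|g'|\}.
$$
Here $|\cdot|$ is the Euclidean norm. The auxiliary parameters add no noise and leave $L$ unchanged.

An instance is a differentiable loss $F$ on $\mathbb R^{p+m}$ satisfying
$$
F(0)-\inf F\le\Delta,\qquad
|F(\theta+u)-F(\theta)-u^\top\nabla F(\theta)|\le\tfrac12u^\top Qu
\quad\text{for all }\theta,u. \tag{1}
$$
A query at $\theta$ returns $\nabla F(\theta)+\xi$. Conditional on the past, the noise satisfies
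$$
\mathbb E\,e^{u^\top\xi}\le e^{u^\top\Sigma u/2}\quad\text{for all }u. \tag{2}
$$

An algorithm knows $\mathcal U,Q,\Sigma,\Delta,m$. It makes at most $N$ adaptive, possibly randomized, queries and returns $\hat\theta$. The minimax error $\varepsilon_N$ is the infimum of all $\varepsilon$ for which some algorithm has $\|\nabla F(\hat\theta)\|_*\le\varepsilon$ with probability at least $3/4$ on every instance.

Write $\Lambda=\log(2pN)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $c,C$ denote positive absolute constants. The change of variables $\theta\mapsto Q^{1/2}\theta$ reduces to $Q=I$. We call these *normalized coordinates*.

## 3 Directional Entropy

The geometric mean of curvature and noise is
$$
M=Q\#\Sigma=Q^{1/2}(Q^{-1/2}\Sigma Q^{-1/2})^{1/2}Q^{1/2}.
$$
In normalized coordinates, $M=\Sigma^{1/2}$. Let $\mathcal N(\mathcal U,t;M)$ be the least number of balls of radius $t$ in the norm $|u|_M=\sqrt{u^\top Mu}$ that cover $\mathcal U$. We omit $M$ for Euclidean covers. Define
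$$
\mathfrak E=\sup_{t>0}t\,\big(\log\mathcal N(\mathcal U,t;M)\big)^{1/4},
\qquad
D=\sup_{u\in\mathcal U}|u|_M .
$$
Both are invariant under linear reparametrization. The ratio $(\mathfrak E/D)^4$ lies between $\log2$ and $Cp$ and serves as an effective dimension.

### 3.1 The Minimax Rate

**Theorem 1.** *Let $N\ge\max\{4,\tau/\Delta\}$. Then*
$$
\varepsilon_N\lesssim\Lambda\sqrt{\frac{L\Delta}N}+\Lambda^2\,\mathfrak E\Big(\frac\Delta N\Big)^{1/4}.
$$
*There is an absolute constant $C$ such that, if also $\mathfrak E\ge C\Lambda D$, then*
$$
\varepsilon_N\gtrsim\sqrt{\frac{L\Delta}N}+\Lambda^{-3/4}\,\mathfrak E\Big(\frac\Delta N\Big)^{1/4}.
$$
*The lower bound holds with independent centered Gaussian noise of covariance $\Sigma$ at every query.*

Under these conditions, reaching accuracy $\varepsilon$ costs
$$
\Delta\Big(\frac L{\varepsilon^2}+\frac{\mathfrak E^4}{\varepsilon^4}\Big)
$$
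samples, up to logarithms. The proof is in Appendix B.2.

To see where the formula comes from, suppose one of $e^k$ candidate directions $u$ has slope $\varepsilon$. Finding it takes about $k\,u^\top\Sigma u/\varepsilon^2$ samples, and moving along it gains about $\varepsilon^2/u^\top Qu$. The cost per unit of loss is therefore $k(u^\top Qu)(u^\top\Sigma u)/\varepsilon^4$. For an eigenvector of $Q^{-1}\Sigma$, this equals $k|u|_M^4/\varepsilon^4$.

### 3.2 Comparison with Directional Rademacher Complexity

Let $R=\mathbb E\|\xi\|_*$ for centered Gaussian $\xi$ with covariance $\Sigma$. For this noise, the complexity of Rana et al. (2026) is exactly $R/\sqrt B$.

Let $K$ be the least constant such that, for all vectors $g_i$ and independent standard Gaussians $\gamma_i$,
$$
\Big(\sum_i\|g_i\|_*^2\Big)^{1/2}\le K\,\mathbb E\Big\|\sum_i\gamma_ig_i\Big\|_* . \tag{3}
$$
This is the cotype-2 constant of $\|\cdot\|_*$. It is bounded by an absolute constant for the nuclear norm (Tomczak-Jaegermann, 1974). Hence $K\lesssim1$ when $\mathcal U$ is a ball, a box, a spectral ball, or a product of these across layers.

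**Proposition 2.** *For all $\mathcal U,Q,\Sigma$,*
$$
\frac{R}{\tau^{1/4}\log(2p)}\lesssim\mathfrak E\lesssim(LR^2)^{1/4}.
$$
*For every $\mathcal U$, $\Sigma$, and prescribed value of $L$, some $Q$ has $\tau\le K^2R^2/L$. For this $Q$,*
$$
\mathfrak E\gtrsim\frac{(LR^2)^{1/4}}{\sqrt K\log(2p)}.
$$

Condition (1) implies $L$-smoothness in the norm whose unit ball is $\mathcal U$. When $K\lesssim1$, Theorem 1 therefore gives the lower bound $(L\Delta R^2/N)^{1/4}$, up to logarithms, for that larger class of losses. In this sense, directional Rademacher complexity is the correct measure when only the size of the curvature is specified.

### 3.3 Optimizer Updates and Explicit Rates

**Proposition 3.**

1. *For the Euclidean unit ball, $\mathfrak E^4\asymp\max_kk\mu_k^2$, where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $M$.*

2. *For the box $\prod_j[-w_j,w_j]$ and diagonal $Q,\Sigma$, we have $\mathfrak E^4\asymp\max_kk\big(\sum_{j\ge k}\mu_j\big)^2$, where the $\mu_j$ are the numbers $w_j^2\sqrt{Q_{jj}\Sigma_{jj}}$ in decreasing order.*

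3. *For the spectral unit ball of $n_1\times n_2$ matrices with $n_1\le n_2$, and for $Q=qI$ and $\Sigma=\sigma^2I$, we have $\mathfrak E^4\asymp q\sigma^2n_1^3n_2$.*

The two measures can order update sets differently. With $\Sigma=I$ and $Q=\operatorname{diag}(\sqrt p,1,\ldots,1)$, their orders of magnitude are as follows.

| Update set | $LR^2$ | $\mathfrak E^4$ |
|---|---|---|
| Euclidean unit ball | $p^{3/2}$ | $p$ |
| Box of half-width $p^{-7/16}$ | $p^{5/4}$ | $p^{5/4}$ |

The Rademacher bound assigns the larger noise cost to the ball, while the true noise cost is larger for the box. Propositions 2 and 3 are proved in Appendix C.

## 4 Training Guarantees

This section uses normalized coordinates.

### 4.1 An Adaptive-Batch Rule

Let $\mathcal D_1,\ldots,\mathcal D_I$ be finite sets of unit vectors in $\mathbb R^p$, called dictionaries. Suppose that
$$
\log|\mathcal D_i|\le k_i,\qquad
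\max_{e\in\mathcal D_i}e^\top\Sigma e\le\sigma_i^2,\qquad
\|g\|_*\le\sum_{i=1}^It_i\max_{e\in\mathcal D_i}|e^\top g|
\quad(g\in\mathbb R^p). \tag{4}
$$
Let $\mathcal D_0$ contain all unit vectors in the auxiliary coordinates, with $\sigma_0=k_0=0$ and $t_0=\sqrt L$. For $\delta\in(0,1)$, set
$$
\ell=\log\frac{2IN}\delta,\qquad
r_i(b)=\sigma_i\sqrt{\frac{2(k_i+\ell)}b},\qquad
\rho=\frac{32\Delta}N .
$$

Start at $\theta=0$. At the current point, draw fresh batches of sizes $b=1,2,4,\ldots$, up to $N/4$. Accept the first batch whose mean $h$ satisfies
$$
|e^\top h|\ge\max\{2r_i(b),\sqrt{\rho b}\}
\quad\text{for some }i\text{ and }e\in\mathcal D_i. \tag{5}
$$
The first threshold ensures that the observed slope is reliable. The second ensures that the loss decrease pays for the batch.

After acceptance, move to $\theta-\tfrac12(e^\top h)e$ and restart from $b=1$. Return the current point if no batch is accepted or if the budget is exhausted.

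**Theorem 4.** *For $N\ge4$, with probability at least $1-\delta$, the returned point satisfies*
$$
\|\nabla F(\hat\theta)\|_*\lesssim\sum_{i=0}^It_i\left[\Big(\frac{\Delta\sigma_i^2(k_i+\ell)}N\Big)^{1/4}+\sqrt{\frac\Delta N}\right].
$$

### 4.2 When a Linear Update Suffices

The dictionaries can be exponentially large. When $K\lesssim1$, a standard method is enough.

**Theorem 5.** *Let $N\ge\tau/\Delta$. There are a matrix $P$ and a step size $\eta$ such that a uniformly chosen iterate from $N$ steps of $\theta^+=\theta-\eta P(\nabla F(\theta)+\xi)$ satisfies*
$$
\big(\mathbb E\|\nabla F(\hat\theta)\|_*^2\big)^{1/2}
\lesssim\sqrt{\frac{\Lambda L\Delta}N}+K\Lambda^{3/2}\,\mathfrak E\Big(\frac\Delta N\Big)^{1/4}.
$$
*In place of (2), it suffices that the noise is conditionally centered with covariance at most $\Sigma$.*

Thus, in the range of Theorem 1 and with known $Q$ and $\Sigma$, signs and orthogonalization improve the worst-case rate in their own geometries by at most logarithmic factors.

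### 4.3 A Lower Bound for All Algorithms

**Theorem 6.** *We always have $\varepsilon_N\gtrsim\sqrt{L\Delta/N}$.*

*Let $E$ be spanned by eigenvectors of $\Sigma$ with eigenvalues at least $\lambda>0$. Suppose the projection of $\mathcal U$ onto $E$ contains $e^k$ points that lie in a ball of radius $2t$ and have pairwise distances at least $t$. If $C\log(2N)\le k\le2N\Delta/\lambda$, then*
$$
\varepsilon_N\gtrsim t\Big(\frac{\lambda k\Delta}N\Big)^{1/4}.
$$
*Both bounds hold with additive Gaussian noise. If $k\ge CN^3\log(2N)$, the second holds without auxiliary parameters.*

For the Euclidean ball, this gives the rate of Arjevani et al. (2023) up to constants, using fixed Gaussian noise on only $O(\log N)$ coordinates.

The hard loss, constructed in Appendix A, has many stages. At each stage the algorithm must identify a hidden point of the packing from noisy gradients. Success unlocks a memory block, which allows a clock to advance to the next stage. Every stage reuses the same noisy coordinates, so each incurs the full entropy $k$.

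## 5 Limitations

Theorem 1 leaves a logarithmic gap, and its lower bound does not cover small effective dimension. The model provides fresh stochastic gradients, without loss values or reuse of a sample. The upper bounds assume that $Q$ and $\Sigma$ are known. The results describe the best algorithm for each update set and do not analyze Adam's particular recursion.

## Appendix A: The Lower Bound

### A.1 A Smooth Test for a Hidden Vector

A *codebook* is a finite subset of a Euclidean unit ball with pairwise distances at least $1/5$. Put $\alpha=1/250$ and fix two smooth functions.

- The function $\chi$ equals $1$ on $(-\infty,\alpha^2/4]$ and $0$ on $[\alpha^2,\infty)$, and has $\chi'<0$ in between.
- The function $\psi:\mathbb R\to[0,6]$ has $0\le\psi'\le1$, with $\psi'=1$ on $[-2,2]$ and $\psi'=0$ outside $[-3,3]$.

For a codebook $\mathcal V$ and $v\in\mathcal V$, define
$$
\mathcal S=\{g:|g^\top v'|\le\alpha\text{ for all }v'\in\mathcal V\},\qquad
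\Gamma_v(x)=\chi\big(\operatorname{dist}(x,v+\mathcal S)^2\big).
$$

**Lemma 7.**

*(a) The gradient of $\Gamma_v$ is bounded and Lipschitz, with absolute constants.*

*(b) For each $x$, at most one $v\in\mathcal V$ has $\Gamma_v(x)>0$.*

*(c) Suppose $A\in[0,1]$, $\beta\ge0$, and $x-A\psi'(v^\top x)v-\beta\nabla\Gamma_v(x)\in\mathcal S$. Then*
$$
\operatorname{dist}(x,v+\mathcal S)+\beta|\nabla\Gamma_v(x)|\le1-A.
$$
*In particular, $\Gamma_v(x)=1$ if $A\ge1-\alpha/2$.*

*Proof.* Let $\zeta$ be $x$ minus its projection onto the convex set $v+\mathcal S$. The map $x\mapsto\zeta$ is $1$-Lipschitz, and $\nabla\Gamma_v=2\chi'(|\zeta|^2)\zeta$. This proves (a).

If $\Gamma_v(x)$ and $\Gamma_{v'}(x)$ are positive, then $v-v'=s+b$ with $s\in2\mathcal S$ and $|b|\le2\alpha$. Taking the inner product with $v-v'$ gives $|v-v'|^2\le8\alpha<1/25$. Hence $v=v'$, proving (b).

For (c), we first check that $|v^\top x|\le2$. If $\Gamma_v(x)>0$, then $|v^\top x|\le1+2\alpha$. Otherwise $\nabla\Gamma_v(x)=0$, and the hypothesis gives $|v^\top x|\le1+\alpha$. In both cases $\psi'(v^\top x)=1$.

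Write $-\beta\nabla\Gamma_v(x)=\beta'\zeta$ with $\beta'\ge0$. The hypothesis now says that
$$
x+\beta'\zeta+(1-A)v\in v+\mathcal S .
$$
The optimality condition for the projection $x-\zeta$ gives $\zeta^\top\big((1+\beta')\zeta+(1-A)v\big)\le0$. Therefore $(1+\beta')|\zeta|\le1-A$. ∎

### A.2 The Hard Loss

Let $\mathcal V,\mathcal W$ be codebooks, and choose $v_1,\ldots,v_T\in\mathcal V$ and $w_1,\ldots,w_T\in\mathcal W$. The variables are a vector $x$, a scalar clock $z$, and memory blocks $y_1,\ldots,y_T$. Using the appropriate codebook in each case, write
$$
\Gamma_i=\Gamma_{v_i}(x),\qquad
\Psi_i=\Gamma_{w_i}(y_i),\qquad
\Psi_0=1,\qquad\Psi_{T+1}=0 .
$$

Fix three more smooth functions.

- The window $\omega:\mathbb R\to[0,1]$ equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/3,1/3)$.
- The function $\phi$ vanishes on $(-\infty,-1/2]$ and has $0\le\phi'\le3$, with $\phi'=3$ on $[-1/4,3/4]$ and $\phi'=0$ on $[1,\infty)$.
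- The function $\phi_0$ has $\phi_0(0)=0$, with $\phi_0'=3$ on $(-\infty,0]$ and $\phi_0'=\phi'$ on $[0,\infty)$.

Access to memory block $i$ is measured by
$$
A_i=1-\big(1-\omega(z-i)\Gamma_i\Psi_{i-1}\big)(1-\Psi_{i+1})\in[0,1].
$$
This is nondecreasing in $\Gamma_i,\Psi_{i-1},\Psi_{i+1}$ and involves neither $y_i$ nor $w_i$. For a small absolute constant $\kappa\in(0,1)$, define
$$
\begin{aligned}
f(x,z,y)={}&z-\phi_0(z)-\sum_{i=1}^T\Psi_i\,\big(1+\phi(z-i)\big)\\
&+\kappa\Big[\frac{|x|^2}2-\sum_{i=1}^T\omega(z-i)\psi(v_i^\top x)
+\sum_{i=1}^T\Big(\frac{|y_i|^2}2-A_i\psi(w_i^\top y_i)\Big)\Big].
\end{aligned}
$$
Call a point *flat* if $|\partial_zf|$, $|v^\top\nabla_xf|$, and $|w^\top\nabla_{y_i}f|$ are at most $\kappa\alpha$ for all $v\in\mathcal V$, $w\in\mathcal W$, and $i$.

**Lemma 8.** *The gradient of $f$ is $C_1$-Lipschitz for an absolute constant $C_1$, and $f(0)-\inf f\le21T$. If $\kappa$ is small enough, every flat point has $\Psi_T>0$.*

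*Proof.* Apart from $z-\phi_0(z)$ and the quadratics, each summand is a polynomial of bounded degree in bounded functions with bounded, Lipschitz gradients. Near any point, only a bounded number of summands vary with $(x,z)$. Each $y_i$ occurs in a bounded number of summands. This proves the smoothness claim.

The gap bound follows from $f(0)\le0$, $z-\phi_0(z)\ge-3$, $\phi\le9/2$, and $\psi\le6$.

Now consider a flat point. By the monotonicity of $A_{i\pm1}$,
$$
\nabla_{y_i}f=\kappa\big(y_i-A_i\psi'(w_i^\top y_i)w_i\big)-\beta_i\nabla\Psi_i
\quad\text{for some }\beta_i\ge1 .
$$
Applying Lemma 7(c) to $\nabla_{y_i}f/\kappa$ gives
$$
|\nabla\Psi_i|\le\kappa,\qquad
A_i\ge1-\alpha/2\ \Longrightarrow\ \Psi_i=1. \tag{6}
$$

On the set where $\Psi_i\in[\alpha/2,1-\alpha/2]$, the norm $|\nabla\Psi_i|$ is at least a positive absolute constant. Choose $\kappa$ below it. Then each index is either *on*, meaning $\Psi_i>1-\alpha/2$, or *off*, meaning $\Psi_i<\alpha/2$.

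Since $A_i\ge\Psi_{i+1}$, (6) shows that $i$ is on whenever $i+1$ is. The indices that are on therefore form a set $\{0,\ldots,j\}$. Suppose that $j<T$.

At most one window varies at any $z$. If $12\kappa\|\omega'\|_\infty\le1/10$, then
$$
\Big|\partial_zf-1+\phi_0'(z)+\sum_{i=1}^T\Psi_i\phi'(z-i)\Big|\le\frac1{10}.
$$
If $z\le j+3/4$, some index that is on contributes its full slope, so $\partial_zf\le1-3(1-\alpha/2)+1/10<-1$. If $z\ge j+1$, at most two indices contribute and both are off, so $\partial_zf\ge1-3\alpha-1/10>1/2$.

Flatness thus forces $j+3/4<z<j+1$, where $\omega(z-j-1)=1$. There,
$$
\nabla_xf/\kappa=x-\psi'(v_{j+1}^\top x)v_{j+1}-\beta\nabla\Gamma_{j+1}
\quad\text{for some }\beta\ge0 .
$$
Lemma 7(c) gives $\Gamma_{j+1}=1$. Hence $A_{j+1}\ge\Psi_j\ge1-\alpha/2$, and (6) gives $\Psi_{j+1}=1$. This contradicts the definition of $j$. ∎

### A.3 The Number of Queries

Choose all $v_i,w_i$ independently and uniformly from their codebooks. Suppose each query returns $\nabla f$ plus independent Gaussian noise. Assume that shifting the mean by a vector $d$ in the $(x,z)$ coordinates changes the law by Kullback–Leibler divergence at most $|d|^2/(2\nu)$.

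**Lemma 9.** *There is an absolute constant $C_2$ with the following property. Let $|\mathcal W|\ge10T(N+1)$, and let $B\ge0$ be an integer with $(B+1)T>2(N+1)$. Suppose that either $B=0$ or*
$$
\log|\mathcal V|\ge C_2(1+\log B+B/\nu). \tag{7}
$$
*Then an algorithm using $N$ queries returns a flat point with probability at most $1/5$. The case $B=0$ needs no noise.*

*Proof.* Count the output as one additional query. We repeatedly use the fact that a nonnegative differentiable function has zero gradient wherever it vanishes.

**Memory cannot be guessed.** Say that $w_i$ is *guessed* if some query has $\Psi_i>0$, while $A_i=0$ at all queries before the first such query.

Compare with a run on the function obtained by setting $\Psi_i\equiv0$ and deleting $A_i\psi(w_i^\top y_i)$. Use the same noise and internal randomness. The two runs receive the same answers as long as $\Psi_i=A_i=0$. The queries of the modified run are independent of $w_i$.

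By Lemma 7(b), $w_i$ is guessed with probability at most $(N+1)/|\mathcal W|$. With probability at least $9/10$, no $w_i$ is guessed.

**Every stage must be opened.** A query *visits* stage $i$ if $\omega(z-i)>0$. It *opens* the stage if also $\Gamma_i>0$. Each query visits at most one stage.

Assume no memory is guessed, and suppose some query has $\Psi_i>0$, where $i\ge1$. Take the first query with $\Psi_l>0$ for some $l\ge i$. An earlier query has $A_l>0$. At that query $\Psi_{l+1}=0$, so $\omega(z-l)\Gamma_l\Psi_{l-1}>0$. Minimality forces $l=i$.

Thus stage $i$ was opened, and some query has $\Psi_{i-1}>0$. By Lemma 8 and downward induction, a flat output requires opening all $T$ stages.

**Few stages are opened quickly.** Let $\mathcal O_i$ be the event that stage $i$ is opened within its first $B$ visits. It is empty for $B=0$. For $B\ge1$, condition on all hidden vectors except $v_i$, and stop the run at the $B$th visit to stage $i$ if that visit occurs.

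Let $\mathbb P_1$ be the joint law of $v_i$ and the transcript when $\Gamma_i$ is replaced by zero in $f$. This run agrees with the true run until the first opening, so $\Pr(\mathcal O_i)=\mathbb P_1(\mathcal O_i)$.

Let $\mathbb P_0$ be the law when the term $\omega(z-i)\psi(v_i^\top x)$ is also deleted. The transcript is now independent of $v_i$, so Lemma 7(b) gives $\mathbb P_0(\mathcal O_i)\le B/|\mathcal V|$.

The deleted term has a bounded gradient, which lies in the $(x,z)$ coordinates and vanishes except at visits. The chain rule gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le CB/\nu$. Data processing for the indicator of $\mathcal O_i$, together with (7), yields
$$
\Pr(\mathcal O_i)\le\frac{CB/\nu+\log2}{\log(|\mathcal V|/B)}\le\frac1{20}.
$$

By Markov's inequality, with probability at least $9/10$, at most $T/2$ of the events $\mathcal O_i$ occur. Opening every stage then takes at least $(B+1)T/2>N+1$ queries. ∎

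### A.4 Proof of Theorem 6

For $r>0$, the function
$$
F=C_1r^2f\big(\,\cdot\,/(C_1r)\big) \tag{8}
$$
has a $1$-Lipschitz gradient and initial gap at most $21C_1r^2T$. Its gradient is $r\nabla f$ at the rescaled point. Throughout, let $\mathcal W$ be an orthonormal basis of size $10T(N+1)$.

For the first claim, place all variables in the auxiliary coordinates. Take $|\mathcal V|=1$, $B=0$, $T=4N+1$, and $r^2=\Delta/(21C_1T)$. By Lemma 9, the error exceeds $\kappa\alpha r\sqrt L$ with probability at least $4/5$.

**Embedding the construction.** For the second claim, let $\mathcal K$ be the projection of $\mathcal U$ onto $E$. We show that, for any $n$ with $k\ge2n\log(400n)$, there are orthonormal $e_1,\ldots,e_n\in E$ and a codebook $\mathcal V\subset E$ orthogonal to them such that
$$
\log|\mathcal V|\ge k/2,\qquad
\tfrac t4e_i\in\mathcal K,\qquad
\tfrac t4\mathcal V\subset\mathcal K. \tag{9}
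$$

Put $\vartheta=1/(100n)$, and let $\mathcal P_0$ be the given packing. For $i=1,\ldots,n$, let $a_i$ be the unit vector along the difference of two points of $\mathcal P_{i-1}$. Symmetry and convexity give $ta_i/2\in\mathcal K$. Sort $\mathcal P_{i-1}$ by inner product with $a_i$ into $400n$ intervals of length $\vartheta t$, and let $\mathcal P_i$ be a largest class.

Then $|\mathcal P_n|\ge e^{k/2}$, and $|a_i^\top a_l|\le\vartheta$ for $i\ne l$. Let $H$ be the Gram matrix of the $a_i$. The absolute row sums of $H-I$ are at most $1/100$, so the binomial series bounds those of $H^{-1/2}$ by $2$. The vectors $e_i=\sum_l(H^{-1/2})_{il}a_l$ are therefore orthonormal and satisfy $te_i/4\in\mathcal K$.

Fix $u_*\in\mathcal P_n$. For $u\in\mathcal P_n$, the difference $u-u_*$ lies in $2\mathcal K$ and has norm at most $4t$. Its coefficients along the $e_i$ have absolute sum at most $2n\vartheta t=t/50$. Its component in their span thus lies in $\mathcal K$ and has norm at most $t/50$.

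Removing that component gives vectors in $3\mathcal K$ at pairwise distances at least $24t/25$. Dividing them by $4t$ gives a codebook satisfying (9).

Use $e_1$ for the clock and the orthogonal complement of the $e_i$ in $E$ for $x$. There are two ways to place the memory.

- Take $n=1$ and use auxiliary coordinates. Note that $\sqrt L\ge t/2$.
- Take $n=1+T|\mathcal W|$ and use $e_2,\ldots,e_n$. Below we have $T\le4N+1$, so this is possible when $k\ge CN^3\log(2N)$.

In both cases, every point that is not flat has $\|\nabla F\|_*>\kappa\alpha rt/4$. The noise condition of Lemma 9 holds with $\nu=\lambda/r^2$.

**Choosing the scale.** For a small absolute constant $c$, set
$$
r^4=\frac{c\lambda k\Delta}N,\qquad
B=\Big\lfloor\frac{\lambda k}{4C_2r^2}\Big\rfloor,\qquad
T=\Big\lfloor\frac{4N}{B+1}\Big\rfloor+1 .
$$
Since $\lambda k\le2N\Delta$,
$$
r^2T\le\frac{16C_2Nr^4}{\lambda k}+r^2\le(16C_2c+\sqrt{2c})\Delta .
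$$
Hence (8) satisfies (1) when $c$ is small.

Also $B\lesssim N$ and $C_2B/\nu\le k/4$. Condition (7) therefore follows from $k\ge C\log(2N)$. Lemma 9 gives error greater than $\kappa\alpha rt/4$ with probability at least $4/5$. By averaging, the same holds for some fixed choice of hidden vectors. ∎

## Appendix B: Training Guarantees and the Minimax Rate

### B.1 Proof of Theorem 4

The rule draws at most $N$ batches. By (2) and a union bound, with probability at least $1-\delta$, every batch satisfies
$$
|e^\top(h-\nabla F(\theta))|\le r_i(b)
\quad\text{for all }i\text{ and }e\in\mathcal D_i .
$$
For $i=0$ this holds because there is no noise. We work on this event.

At an accepted step, the true slope has the sign of $e^\top h$ and at least half its magnitude. By (1), the loss decreases by at least $(e^\top h)^2/8\ge\rho b/8$. The search used fewer than $2b$ samples.

All successful searches together thus use at most $16\Delta/\rho=N/2$ samples. Any single search uses fewer than $N/2$. The budget is therefore never exhausted, and the rule ends with an unsuccessful search.

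Let $g$ be the gradient at the output. Failure of (5) gives
$$
|e^\top g|\le3r_i(b)+\sqrt{\rho b}
\quad\text{for all }e\in\mathcal D_i\text{ and all powers of two }b\le N/4 .
$$
Put $a=\sigma_i^2(k_i+\ell)$ and $b_*=\sqrt{a/\rho}$. There are three cases.

- If $b_*\le1$, taking $b=1$ gives $|e^\top g|\lesssim\sqrt\rho$.
- If $1<b_*\le N/4$, taking $b\in(b_*/2,b_*]$ gives $|e^\top g|\lesssim(a\rho)^{1/4}$.
- If $b_*>N/4$, then $(a\rho)^{1/4}=\sqrt{\rho b_*}>\sqrt{8\Delta}$. Since the loss never increased, (1) gives $|g|\le\sqrt{2\Delta}$, so the same bound holds.

Substituting into (4) proves the theorem. ∎

### B.2 Proof of Theorem 1

Use normalized coordinates and put $\lambda_j=2^j\Delta/(pN)$. Let $\Pi_0$ project onto the eigenspaces of $\Sigma$ in $\mathbb R^p$ with eigenvalues at most $\lambda_0$. For $1\le j\le J$, let $\Pi_j$ project onto those with eigenvalues in $(\lambda_j/2,\lambda_j]$. Since $\tau\le N\Delta$, we can take $J\lesssim\Lambda$. Zero projections are omitted.

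Write $\mathcal U_j=\Pi_j\mathcal U$, let $d_j\le\sqrt L$ be its Euclidean radius, and set
$$
\mathfrak E_j=\lambda_j^{1/4}\sup_{t>0}t\,\big(\log\mathcal N(\mathcal U_j,t)\big)^{1/4}.
$$
For $j\ge1$, we have $\lambda_j^{1/4}|\Pi_ju|\le2^{1/4}|u|_M$. Together with the volume bound on covers for $j=0$, this gives
$$
\mathfrak E_j\lesssim\mathfrak E,\quad
\lambda_j^{1/4}d_j\lesssim D\quad(j\ge1),\qquad
\mathfrak E_0\lesssim\sqrt L\,(\Delta/N)^{1/4}. \tag{10}
$$

Conversely, covers of the $\mathcal U_j$ at radii $s\lambda_j^{-1/4}(J+1)^{-1/2}$ combine into an $M$-cover of $\mathcal U$ at radius $s$. Adding their logarithmic sizes gives
$$
\mathfrak E\le(J+1)^{3/4}\max_j\mathfrak E_j. \tag{11}
$$

**Upper bound.** For $j\ge1$, take minimal covers of $\mathcal U_j$ at radii $2^{-s}d_j$ for $0\le s\le\lceil\log_2p\rceil$, starting with $\{0\}$. Each point is the sum of the differences between its successive approximations, plus a remainder of length at most $d_j/p$.

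At level $s\ge1$, there are at most $\mathcal N(\mathcal U_j,2^{-s}d_j)^2$ differences, each of length at most $3\cdot2^{-s}d_j$. Their directions form a dictionary with $t_i=3\cdot2^{-s}d_j$ and $\sigma_i^2=\lambda_j$.

For the remainder, use a $1/2$-net of the unit sphere in the range of $\Pi_j$. It has at most $5^p$ elements, and we take $t_i=2d_j/p$. For $j=0$, use only such a net, with $t_i=2\sqrt L$.

These dictionaries satisfy (4), with $I\lesssim\Lambda^2$. Take $\delta=1/4$, so that $\ell\lesssim\Lambda$. By (10) and summation of geometric series,
$$
\sum_it_i\lesssim\Lambda\sqrt L,\qquad
\sum_it_i\big(\sigma_i^2(k_i+\ell)\big)^{1/4}
\lesssim\Lambda^2\mathfrak E+\Lambda^{5/4}D+\Lambda^{1/4}\sqrt L\,(\Delta/N)^{1/4}.
$$
Theorem 4 and $D\lesssim\mathfrak E$ give the upper bound.

**Lower bound.** Let $j$ maximize $\mathfrak E_j$. If $j=0$, then (10), (11), and the first claim of Theorem 6 suffice.

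If $j\ge1$, choose $t$ such that $t^4\log\mathcal N(\mathcal U_j,t)$ is at least half its supremum. Then $t\le d_j$ and
$$
\log\mathcal N(\mathcal U_j,2t)\le\tfrac18\log\mathcal N(\mathcal U_j,t).
$$
A maximal $t$-separated subset of $\mathcal U_j$ has at least $\mathcal N(\mathcal U_j,t)$ points. Some ball of radius $2t$ therefore contains $e^k$ of them, where $k\ge\frac78\log\mathcal N(\mathcal U_j,t)$. By (10) and (11),
$$
\lambda_jt^4k\gtrsim\Lambda^{-3}\mathfrak E^4,\qquad
k\gtrsim\Lambda^{-3}(\mathfrak E/D)^4 .
$$

The hypothesis $\mathfrak E\ge C\Lambda D$ gives the lower bound on $k$ required by Theorem 6. A volume comparison gives $k\le2\operatorname{rank}\Pi_j$, so $(\lambda_j/2)k\le2\tau\le2N\Delta$. Apply Theorem 6 with $\lambda=\lambda_j/2$ and combine its two bounds. ∎

## Appendix C: Complexity Bounds and Linear Updates

We use the Sudakov and Dudley inequalities (Vershynin, 2018). For a bounded set $V\subset\mathbb R^p$, a standard Gaussian vector $\gamma$, and every $s_0>0$,
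$$
\sup_{s>0}s\sqrt{\log\mathcal N(V,s)}
\lesssim\mathbb E\sup_{v\in V}\gamma^\top v
\lesssim s_0\sqrt p+\int_{s_0}^\infty\sqrt{\log\mathcal N(V,s)}\,ds. \tag{12}
$$

For an ellipsoid $V$ with semiaxes $a_i$, discarding axes of length at most $s$ and comparing volumes gives
$$
\log\mathcal N(V,2s)\le\sum_{a_i>s}\log(3a_i/s)\le2s^{-4}\sum_ia_i^4. \tag{13}
$$

**Lemma 10.** *For every $S\succeq0$,*
$$
\mathbb E\|S^{1/2}\gamma\|_*\lesssim\mathfrak E\,\|M^{-1/2}SM^{-1/2}\|_F^{1/2}\log(2p).
$$

*Proof.* Assume $S\ne0$ and change coordinates so that $M=I$. Put $Z=\mathfrak E\|S\|_F^{1/2}$. Cover $\mathcal U$ by balls of radius $t$ and apply (13) to their images under $S^{1/2}$. With $t^4=\mathfrak E^2s^2/\|S\|_F$,
$$
\log\mathcal N(S^{1/2}\mathcal U,2s)\le\frac{\mathfrak E^4}{t^4}+\frac{2t^4\|S\|_F^2}{s^4}=\frac{3Z^2}{s^2}.
$$
The set $S^{1/2}\mathcal U$ has radius at most $D\|S\|_F^{1/2}\lesssim Z$. Apply (12) with $s_0=Z/\sqrt p$. ∎

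### C.1 Proof of Proposition 2

In normalized coordinates, Lemma 10 with $S=\Sigma$ gives the first inequality.

For the second, $|u|_M^2\le|u|\,|\Sigma^{1/2}u|$. A $\Sigma$-cover of radius $s$ with centers in $\mathcal U$ is therefore an $M$-cover of radius $t=(2\sqrt L\,s)^{1/2}$. By (12), it can be chosen with logarithmic size $O(R^2/s^2)$. Hence $t^4\log\mathcal N(\mathcal U,t;M)\lesssim LR^2$.

For the last claim, scale to $L=1$. Minimize $\operatorname{tr}(Q^{-1}\Sigma)$ over $Q\succ0$, subject to $u^\top Qu\le1$ on $\mathcal U$. The minimum is attained and the constraints are strictly feasible. The optimality conditions (John, 1948) give finitely many $c_i>0$ and $u_i\in\mathcal U$ with
$$
Q^{-1}\Sigma Q^{-1}=\sum_ic_iu_iu_i^\top,\qquad u_i^\top Qu_i=1 .
$$
The vectors $g_i=Qu_i$ have $\|g_i\|_*\ge1$ and satisfy $\Sigma=\sum_ic_ig_ig_i^\top$. By (3),
$$
\tau=\sum_ic_i\le\sum_ic_i\|g_i\|_*^2\le K^2R^2 .
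$$
Substitute this into the first inequality. ∎

### C.2 Proof of Theorem 5

First use coordinates with $M=I$. Let $S$ be the matrix of least Frobenius norm in $\operatorname{conv}\{gg^\top:\|g\|_*=1\}$. By (3) and Lemma 10,
$$
1\le K^2\big(\mathbb E\|S^{1/2}\gamma\|_*\big)^2\lesssim K^2\Lambda^2\mathfrak E^2\|S\|_F .
$$
Minimality gives $g^\top Sg\ge\|S\|_F^2$ whenever $\|g\|_*=1$. Put $P_0=S/\|S\|_F^2$. Expressed in normalized coordinates, this matrix satisfies
$$
g^\top P_0g\ge\|g\|_*^2\ \text{ for all }g,\qquad
\|\Sigma^{1/4}P_0\Sigma^{1/4}\|_F\lesssim K^2\Lambda^2\mathfrak E^2 .
$$

The first property is equivalent to $u^\top P_0^{-1}u\le1$ on $\mathcal U$. It is therefore shared by $P_1=2(P_0^{-1}+I/L)^{-1}$, which also satisfies $P_1\preceq2P_0$ and $P_1\preceq2LI$.

With the projections of Appendix B.2, define
$$
P=(J+1)\sum_j\Pi_jP_1\Pi_j .
$$
Cauchy–Schwarz gives $P\succeq P_1$. Also $\|P\|_{\rm op}\lesssim\Lambda L$, and
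$$
\operatorname{tr}(P\Sigma P)\le(J+1)^2\sum_j\lambda_j\|\Pi_jP_1\Pi_j\|_F^2
\lesssim\Lambda^2\Big(K^4\Lambda^4\mathfrak E^4+\frac{L^2\Delta}N\Big).
$$
Here the terms with $j\ge1$ sum to at most $2\|\Sigma^{1/4}P_1\Sigma^{1/4}\|_F^2$, and the term $j=0$ is at most $4pL^2\lambda_0$.

Extend $P$ by $LI$ on the auxiliary coordinates, and write $V=\operatorname{tr}(P\Sigma P)$. For $\eta\le1/\|P\|_{\rm op}$, condition (1) gives
$$
\mathbb E[F(\theta^+)\mid\theta]\le F(\theta)-\frac\eta2\|\nabla F(\theta)\|_*^2+\frac{\eta^2V}2 .
$$
Summing over $N$ steps yields $\mathbb E\|\nabla F(\hat\theta)\|_*^2\le2\Delta/(\eta N)+\eta V$. Choose $\eta=\min\{1/\|P\|_{\rm op},\sqrt{\Delta/(NV)}\}$. ∎

### C.3 Proof of Proposition 3

In the first two parts, let $A$ denote the stated maximum.

**Ball.** The ellipsoid $M^{1/2}\mathcal U$ contains a $k$-dimensional ball of radius $\sqrt{\mu_k}$, which gives the lower bound. Its semiaxes are at most $(A/i)^{1/4}$. The first inequality in (13) therefore bounds its entropy at radius $2s$ by $O(A/s^4)$.

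**Box.** The box $M^{1/2}\mathcal U$ has half-widths $\sqrt{\mu_j}$. For the lower bound, fix $k$, shrink $\mu_j$ to $\mu_j'=\min\{\mu_j,\mu_k\}$, and put $s=\sum_j\mu_j'$. Then $s\ge k\mu_k$ and $s\ge\sum_{j\ge k}\mu_j$.

Coordinate $j$ of a random vertex is at distance at least $\sqrt{\mu_j'}$ from any fixed center with probability at least $1/2$. By Hoeffding's inequality, a ball of radius $\sqrt s/2$ contains at most a fraction $e^{-k/8}$ of the vertices. Thus $\mathfrak E^4\gtrsim ks^2$.

For the upper bound, $\sum_{j\ge k}\mu_j\le\sqrt{A/k}$, and so $\mu_j\lesssim\sqrt A\,j^{-3/2}$. For $t\le A^{1/4}$, keep the first $n=\lceil A/t^4\rceil$ coordinates and round them to a grid of spacing $t/\sqrt n$. The error is $O(t)$, and the logarithmic size of the grid is
$$
O\Big(\sum_{j\le n}\log\big(2+(n/j)^{3/4}\big)\Big)=O(n).
$$
For larger $t$, one ball suffices.

**Spectral ball.** By scaling, take $M=I$. The set has dimension $n_1n_2$ and Frobenius radius $\sqrt{n_1}$, which gives the upper bound.

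A centered Gaussian matrix with independent entries of variance $1/(16n_2)$ has expected spectral norm at most $1/2$. It lies in $\mathcal U$ with probability at least $1/2$. Bounding its density shows that it lies in any given Frobenius ball of radius $c\sqrt{n_1}$ with probability at most $e^{-2n_1n_2}$. This gives the lower bound. ∎

## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

R. Bollapragada, R. Byrd, and J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM Journal on Optimization*, 2018.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

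S. Chewi, S. Bubeck, and A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

S. De, A. Yadav, D. Jacobs, and T. Goldstein. Automated inference with adaptive batches. *AISTATS*, 2017.

D. Donoho, R. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

R. Jiang, D. Maladkar, and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. *COLT*, 2025.

F. John. Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*, 1948.

D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.

S. McCandlish, J. Kaplan, D. Amodei, and OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162, 2018.

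A. Rana, A. Das, M. More, and D. Gupta. Learning in the right directions: Algorithmically adjusted Rademacher complexity in deep neural networks. arXiv:2611.36586, 2026.

H. Tao, D. Yu, and L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026a.

H. Tao, D. Yu, D. Zou, and L. Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026b.

N. Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. *Studia Mathematica*, 1974.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

S. Zhang. New upper and lower bounds for randomized and quantum local search. *STOC*, 2006.
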